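# Discounted Adaptive Control of All Stable Borel Models is Equivalent to Estimation in Total Variation, for Analytic Families of Distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a discrete-time system be driven by the recursion

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

whose states, actions and disturbances lie in Borel spaces. The controller knows $F$ and the one-stage cost, and observes the disturbances, which are i.i.d. About their distribution $\theta$ it knows only that it belongs to a given family $\Theta$. The aim is a single policy that becomes optimal for the discounted cost as time goes on, whichever member of $\Theta$ drives the system.

The usual method is to estimate $\theta$ and act as if the estimate were correct. Hilgert & Minjárez-Sosa (2009) compare two versions of it. Density estimation needs no equicontinuity of the model, but leaves out even the discrete distributions. The empirical distribution covers every $\theta$, but its analysis uses equicontinuity. This comparison raises a basic question: *for exactly which families $\Theta$ can regularity of the model be dispensed with?*

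We answer it for every analytic family $\Theta$, and thus for every Borel family. With universally measurable policies and estimators, the following properties are equivalent (Theorem 3.2).

- Every *stable* Borel model, meaning one that satisfies the usual growth and drift conditions uniformly over $\Theta$, has a policy that is asymptotically discount optimal on all of $\Theta$. Models with bounded cost are always stable.
- The distribution $\theta\in\Theta$ can be estimated consistently in total variation.
- Each $\theta\in\Theta$ has a density with respect to a measure *computed from the observations*.

The main point is necessity. A policy may be tailored to its model, and it only has to find good actions. Nevertheless, if each model has some adaptive policy, then one estimator recovers the whole distribution, and that estimator serves all stable models. For example, adaptive control is possible for mixtures of densities on unknown affine subspaces of arbitrary dimensions. It can fail when $\theta$ is known except for one real location parameter.

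Section 2 introduces the models and the criterion and reviews earlier results. Section 3 contains the theorem, its proof and examples. Section 4 closes with comments on its scope.

**Remark 1.1** *For a Borel space $S$, $\mathbb P(S)$ is the Borel space of probability measures on $S$. We write $\mu g=\int g\,d\mu$, $\mu^n$ for the $n$-fold product, and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. A set is analytic if it is the image of a Borel set under a Borel map, and co-analytic if its complement is analytic. "Universally measurable" is abbreviated to u.m. This property is preserved by composition and by integration against u.m. kernels (Bertsekas & Shreve, 1978, Chapter 7). Finally, $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$.*

## 2. Adaptive control problems for a family of distributions

Throughout, we fix a Borel space $S$, a nonempty analytic set $\Theta\subset\mathbb P(S)$ and a discount factor $\alpha\in(0,1)$.

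### 2.1 Markov control models

A model is a collection

$$\mathcal M=(X,A,\{A(x)\},Q,c).$$

Here $X$ and $A$ are Borel spaces, the sets $A(x)\subset A$ are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The cost $c:\mathbb K\times S\to[0,\infty)$ and the stochastic kernel $Q(dy|x,a,s)$ on $X$ are Borel and known.

After $a_t$ is chosen, $\xi_t$ is drawn from $\theta$, independently of the past, and is observed. The cost $c(x_t,a_t,\xi_t)$ is paid, and $x_{t+1}$ is drawn from $Q(\cdot|x_t,a_t,\xi_t)$.

This covers both cases in (Hilgert & Minjárez-Sosa, 2009). System (1) corresponds to a Dirac kernel. If $Q$ does not depend on $s$, only the mean cost is unknown.

### 2.2 Admissible policies

A policy $\pi=\{\pi_t\}$ is a sequence of u.m. stochastic kernels on $A$ given the history $(x_0,a_0,\xi_0,\dots,\xi_{t-1},x_t)$, with $\pi_t$ concentrated on $A(x_t)$. It may depend on $\mathcal M$ and $\Theta$. Expectation under $\pi$, the initial state $x$ and the distribution $\theta$ is denoted by $E^{\pi}_{x,\theta}$.

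### 2.3 Discounted criterion

Put

$$V^{(k)}_\theta(\pi,x)=E^\pi_{x,\theta}\sum_{t\ge k}\alpha^{t-k}c(x_t,a_t,\xi_t),\qquad V^*_\theta(x)=\inf_\pi V_\theta^{(0)}(\pi,x).$$

**Definition 2.1** *(Schäl, 1987). A policy $\pi$ is asymptotically discount optimal on $\Theta$ if, for all $\theta\in\Theta$ and $x\in X$,*

$$V^{(k)}_\theta(\pi,x)-E^\pi_{x,\theta}V^*_\theta(x_k)\to0\quad\text{as }k\to\infty .$$

We also use the action value and the discrepancy function,

$$q_\theta(x,a)=\int_S\Big[c(x,a,s)+\alpha\int_XV^*_\theta(y)Q(dy|x,a,s)\Big]\theta(ds),\qquad \Phi_\theta(x,a)=q_\theta(x,a)-V^*_\theta(x).$$

### 2.4 Assumptions and overview of earlier results

Of the customary hypotheses we keep only those on growth. No continuity or compactness is imposed.

**Assumption 2.2** *There are a Borel function $W:X\to[1,\infty)$ and constants $p>1$, $\beta\in[0,1)$, $b\ge0$ such that, for all $\theta\in\Theta$ and $(x,a)\in\mathbb K$,*

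$$\int_S c(x,a,s)^p\,\theta(ds)\le W(x)^p,\qquad \int_S\int_XW(y)^p\,Q(dy|x,a,s)\,\theta(ds)\le\beta W(x)^p+b .$$

A model satisfying this assumption is called *stable*. Below, $C$ denotes constants depending only on $\alpha,p,\beta,b$. Iterating the drift inequality gives, for every policy and every $\theta\in\Theta$,

$$\sup_tE^\pi_{x,\theta}W(x_t)^p\le CW(x)^p.\tag{2}$$

**Proposition 2.3** *In a stable model:*

*a) For $\theta\in\Theta$, $0\le V^*_\theta\le CW$ and $V^*_\theta(x)=\inf_{a\in A(x)}q_\theta(x,a)$.*

*b) For each $\delta>0$ there is a u.m. map $f_\delta:\mathbb P(S)\times X\to A$ with $f_\delta(\theta,x)\in A(x)$ and $\Phi_\theta(x,f_\delta(\theta,x))\le\delta$ for all $\theta\in\Theta$, $x\in X$.*

*c) A policy is asymptotically discount optimal on $\Theta$ if and only if $E^\pi_{x,\theta}\Phi_\theta(x_t,a_t)\to0$ for all $\theta\in\Theta$, $x\in X$.*

**Proof.** Adjoin $\theta\in\mathbb P(S)$ to the state as a constant coordinate. This gives a Borel model with nonnegative cost. Its value function over policies based on past states and actions is lower semianalytic and satisfies the optimality equation, and the infimum in that equation has u.m. $\delta$-minimizers (Bertsekas & Shreve, 1978, Corollary 9.4.1 and Propositions 9.8, 7.48, 7.50). By (2), this value is at most $CW$ when $\theta\in\Theta$.

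Use this function for the moment in place of $V^*_\theta$. Telescoping, justified by (2), gives for every policy in our sense

$$V^{(k)}_\theta(\pi,x)-E^\pi_{x,\theta}V^*_\theta(x_k)=\sum_{t\ge k}\alpha^{t-k}E^\pi_{x,\theta}\Phi_\theta(x_t,a_t).$$

The terms on the right are nonnegative. The case $k=0$ therefore shows that the two value functions coincide, which proves a) and b). The same identity proves c). ■

The principle of estimation and control goes back to Kurano (1972) and Mandl (1974). Earlier work on system (1) mostly follows one of two routes.

The first restricts the model. The empirical distribution is analyzed under equicontinuity in (Hilgert & Minjárez-Sosa, 2006), under Wasserstein regularity in (Zhou, Song & Yüksel, 2024), and for continuous models on compact spaces in (Chen, Isik & Milz, 2026).

The second restricts $\Theta$. Gordienko & Minjárez-Sosa (1998) assume a Lebesgue density, as do Hilgert & Minjárez-Sosa (2009, Section 3.2) for an unknown cost distribution. This route rests on continuity of the value in total variation; see also (Kara & Yüksel, 2020). On $\mathbb R$, no estimator is consistent in total variation for all distributions (Devroye & Györfi, 1990). A consistent one exists when the nonatomic parts have a known $\sigma$-finite dominating measure (Barron, Györfi & van der Meulen, 1992).

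These results give sufficient conditions for adaptive control. We know of no earlier necessary and sufficient condition on $\Theta$.

## 3. Adaptive control and estimation in total variation

An *estimator* is a sequence of u.m. maps $\hat\theta_t:S^t\to\mathbb P(S)$, $t\ge 0$, evaluated at $\xi_{<t}$.

**Definition 3.1** *The family $\Theta$ is sample-dominated if there are u.m. maps $\rho_t:S^t\to\mathbb P(S)$ such that, for every $\theta\in\Theta$,*

$$\theta\ll\sum_{t\ge0}2^{-t}\rho_t(\xi_{<t})\qquad\theta^\infty\text{-a.s.}\tag{3}$$

Constant maps $\rho_t$ give ordinary domination.

One particular system of the form (1) will be enough to test $\Theta$. The *recorder* has $A(x)=A=[0,1]$, and its states are finite words:

$$X=\bigsqcup_{t\ge0}(A\times S)^t,\qquad F(x,a,s)=(x,a,s).$$

Thus the action set is compact and $F$ is continuous. Our main result is the following.

**Theorem 3.2** *For a nonempty analytic family $\Theta\subset\mathbb P(S)$, the following are equivalent.*

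*a) Every model satisfying Assumption 2.2 has a policy that is asymptotically discount optimal on $\Theta$.*

*b) For every Borel cost $c:X\to[0,1]$, the recorder has such a policy.*

*c) Some estimator satisfies $E_\theta\|\hat\theta_t-\theta\|\to0$ for every $\theta\in\Theta$.*

*d) Some estimator with values in $\Theta$ satisfies $\|\hat\theta_t-\theta\|\to0$ a.s. for every $\theta\in\Theta$.*

*e) $\Theta$ is sample-dominated.*

*When these conditions hold, the estimator in d) works in every stable model: the policy*

$$a_t=f_{1/(t+1)}(\hat\theta_t,x_t)\tag{4}$$

*is asymptotically discount optimal on $\Theta$.*

Subsection 3.2 constructs the estimator and analyzes (4). Subsection 3.3 proves the dichotomy behind necessity: either $\Theta$ splits into countably many pieces on which a wrong distribution can be detected by a test, or some prior on $\Theta$ prevents accurate prediction forever. Subsection 3.4 turns both cases into costs for the recorder.

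An argument with priors alone would give only an estimator that depends on the prior and fails on a null set. Passing from such rules to a single rule is a real difficulty, as Blackwell (1980) shows for Borel rules in a related identification problem. The tests allow us to obtain the single rule from the adaptive policies themselves.

### 3.1 Preliminaries

Let $\mathcal N=\mathbb N^{\mathbb N}$, and let $\omega|k=(\omega(0),\dots,\omega(k-1))$. We use the following facts about Polish spaces, with theorem numbers from (Kechris, 1995).

**(D1)** A nonempty analytic set is a continuous image of $\mathcal N$. An analytic set $E$ is u.m., and the set of probability measures $\{\gamma:\gamma(E)=1\}$ is analytic (for the last statement see Bertsekas & Shreve, 1978, Proposition 7.43).

**(D2)** Countably many analytic sets with empty intersection have Borel supersets with empty intersection (Theorem 28.5). In particular, there is a Borel set between an analytic set and any co-analytic superset.

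**(D3)** An analytic subset of a product has a u.m. selector on its projection (Theorem 18.1).

**(D4)** If a Borel relation $\prec$ has no infinite descending chain, its rank function $r(z)=\sup\{r(z')+1:z'\prec z\}$ is bounded by a countable ordinal (Theorem 31.1).

Fix a refining sequence of finite partitions generating the Borel sets of $S$, and let $C_k(s)$ be the cell of the $k$th partition that contains $s$. With $0/0=0$, put

$$B(\mu,\nu)=\Big\{s:\limsup_k\frac{\mu(C_k(s))}{(\mu+\nu)(C_k(s))}>\frac12\Big\}.$$

Membership in this set is jointly Borel in $(\mu,\nu,s)$. By martingale convergence, the ratio tends $(\mu+\nu)$-a.e. to $d\mu/d(\mu+\nu)$. Hence

$$(\mu-\nu)\big(B(\mu,\nu)\big)=\|\mu-\nu\|.\tag{5}$$

A *guess* is a u.m. map $h:S^m\to\mathbb P(S)$, for some $m\ge0$. Call $\Theta$ *guessable* if there is a countable set of guesses such that, for each $\theta\in\Theta$ and $\varepsilon>0$, one of them satisfies

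$$\theta^m\{\|h-\theta\|<\varepsilon\}>0.$$

### 3.2 Estimation and control for sample-dominated families

**Lemma 3.3** *A sample-dominated family is guessable. A guessable analytic family satisfies Theorem 3.2 d).*

**Proof.** Assume (3). Let $\rho$ be the sum in (3), and $\rho^{(m)}$ its partial sum over $t\le m$. Let $\mathcal G$ be the countable set of strictly positive, rational-valued functions that are constant on the cells of one of our partitions. For $g\in\mathcal G$, let $h_{m,g}$ be the measure $g\,d\rho^{(m)}$, normalized to mass one.

Almost surely, $d\theta/d\rho$ is an $L^1(\rho)$-limit of members of $\mathcal G$. Also $\rho^{(m)}\to\rho$ in total variation. Hence $\inf_{m,g}\|h_{m,g}-\theta\|=0$ a.s. There are countably many pairs $(m,g)$, so $\Theta$ is guessable.

Now let $\Theta$ be guessable, and fix $\theta^\circ\in\Theta$. For rational $\varepsilon>0$, (D3) gives a u.m. map that sends $\nu\in\mathbb P(S)$ to a member of $\Theta$ within distance $\varepsilon$ of $\nu$ if there is one, and to $\theta^\circ$ otherwise. Composing the guesses with these maps, we may assume that they take values in $\Theta$.

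Let $h_1$ be the constant guess $\theta^\circ$, which uses no data, and let $h_2,h_3,\dots$ list each guess infinitely often. Cut $\xi_0,\xi_2,\xi_4,\dots$ into consecutive blocks of the required lengths, and let $\nu_i$ be the value of $h_i$ on the $i$th block. The blocks are independent, so

$$\inf_i\|\nu_i-\theta\|=0\quad\text{a.s.}\tag{6}$$

We choose among these candidates by the minimum distance method (Yatracos, 1985; Devroye & Lugosi, 2001). Let $k_t$ be the number of indices $i\le t+1$ whose blocks lie in $\xi_{<t}$. This number is deterministic and tends to infinity. For $t\ge2$, let $e_t$ be the empirical distribution of the $\lfloor t/2\rfloor$ odd-indexed observations, and put

$$d_t(\mu)=\max_{i,j\le k_t}\big|(\mu-e_t)(B(\nu_i,\nu_j))\big|.$$

Let $\hat\theta_t$ be the first minimizer of $d_t$ among $\nu_1,\dots,\nu_{k_t}$, and let $\hat\theta_0=\hat\theta_1=\theta^\circ$. By (5), for $i\le k_t$,

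$$\|\hat\theta_t-\nu_i\|\le d_t(\hat\theta_t)+d_t(\nu_i)\le2d_t(\nu_i)\le2\|\nu_i-\theta\|+2d_t(\theta).$$

Therefore $\|\hat\theta_t-\theta\|\le3\min_{i\le k_t}\|\nu_i-\theta\|+2d_t(\theta)$. Conditioning on the even-indexed observations, Hoeffding's inequality gives

$$P_\theta\{d_t(\theta)>\eta\}\le2(t+1)^2e^{-2\lfloor t/2\rfloor\eta^2}.$$

The Borel–Cantelli lemma and (6) finish the proof. ■

**Lemma 3.4** *If $\hat\theta_t$ is as in Theorem 3.2 d), then in every stable model the policy (4) is asymptotically discount optimal on $\Theta$.*

**Proof.** Put $\bar W=W+\kappa$, with $\kappa>0$ so large that $\lambda=\alpha(1+b^{1/p}/\kappa)<1$. By Jensen's inequality, $\iint W\,dQ\,d\theta\le W(x)+b^{1/p}$. Thus $\alpha\iint\bar W\,dQ\,d\theta\le\lambda\bar W(x)$ for $\theta\in\Theta$.

Let $\theta,\nu\in\Theta$, and let $D=\sup_X|V^*_\theta-V^*_\nu|/\bar W$, which is finite. For fixed $(x,a)$, put $u(s)=c(x,a,s)+\alpha\int V^*_\nu(y)Q(dy|x,a,s)$. Assumption 2.2 gives $\int u^p\,d(\theta+\nu)\le CW(x)^p$. By Hölder's inequality,

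$$|q_\theta(x,a)-q_\nu(x,a)|\le\lambda D\bar W(x)+\int u\,d|\theta-\nu|\le\big(\lambda D+C\|\theta-\nu\|^{1-1/p}\big)\bar W(x).$$

The optimality equation now yields $D\le\lambda D+C\|\theta-\nu\|^{1-1/p}$. Consequently

$$|q_\theta(x,a)-q_\nu(x,a)|\le CW(x)\|\theta-\nu\|^{1-1/p}.$$

Under (4) we therefore have $\Phi_\theta(x_t,a_t)\le CW(x_t)\|\hat\theta_t-\theta\|^{1-1/p}+1/(t+1)$. Hölder's inequality and (2) give

$$E^\pi_{x,\theta}\Phi_\theta(x_t,a_t)\le CW(x)\big(E_\theta\|\hat\theta_t-\theta\|\big)^{1-1/p}+\frac1{t+1}\to0 .$$

Apply Proposition 2.3 c). ■

### 3.3 A dichotomy between testing and prediction

In this subsection we identify $S$, through a Borel isomorphism, with a Borel subset of the Cantor space $K=\{0,1\}^{\mathbb N}$. This preserves total variation and the analyticity of $\Theta$. By (D1), we can write

$$\Theta=\{\theta_\omega:\omega\in\mathcal N\},$$

where $\omega\mapsto\theta_\omega$ is continuous for the weak topology of $\mathbb P(K)$. Then $\omega\mapsto\theta_\omega^n$ is weakly continuous for every $n$.

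The next lemma is a measurable form of Le Cam's duality between tests and mixtures (see Kraft, 1955). Its proof follows the capacitability method used by Mokobodzki for analytic sets of measures. Related separation results appear in (Mauldin, Preiss & von Weizsäcker, 1983) and (Kechris & Louveau, 1987).

**Lemma 3.5** *Let $n\ge1$, $\delta>0$, and let $R\subset\mathcal N\times\mathcal N$ be analytic, with sections $R_\omega$. Suppose that*

$$\Big\|\theta^n_\omega-\int\theta^n_{\omega'}\,\gamma(d\omega')\Big\|>\delta$$

*whenever $\omega\in\mathcal N$, $\gamma\in\mathbb P(\mathcal N)$ and $\gamma(R_\omega)=1$. Then there is a Borel function $f:\mathcal N\times K^n\to[0,1]$ such that*

$$(\theta^n_\omega-\theta^n_{\omega'})f(\omega,\cdot)\ge\delta\tag{7}$$

*for all $(\omega,\omega')\in R$.*

**Proof.** Call a set of pairs *separated* if (7) holds on it for some Borel $f$ with values in $[0,1]$.

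*Step 1: an increasing union of separated sets is separated.* Let $R_1\subset R_2\subset\cdots$ be separated by $f_1,f_2,\dots$. Enumerate the set $\mathcal C_j$ of finite rational convex combinations of $f_j,f_{j+1},\dots$. Each of its members separates $R_j$. The Borel functions

$$m_j(\omega)=\inf_{g\in\mathcal C_j}\theta^n_\omega\big(g(\omega,\cdot)^2\big)$$

increase to a limit $m(\omega)\le1$.

Let $j_i(\omega)$ be the least $j\ge i$ with $m_j(\omega)\ge m(\omega)-4^{-i}$. It is nondecreasing in $i$. Let $g_i(\omega,\cdot)=g(\omega,\cdot)$, where $g$ is the first member of $\mathcal C_{j_i(\omega)}$ with $\theta^n_\omega(g(\omega,\cdot)^2)\le m(\omega)+4^{-i}$. The functions $g_i$ are jointly Borel.

For fixed $\omega$, the midpoint of $g_i(\omega,\cdot)$ and $g_{i+1}(\omega,\cdot)$ is the section of a member of $\mathcal C_{j_i(\omega)}$. The parallelogram identity therefore gives

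$$\theta^n_\omega\big((g_i-g_{i+1})(\omega,\cdot)^2\big)\le8\cdot4^{-i}.$$

Hence $g_i(\omega,\cdot)$ converges $\theta_\omega^n$-a.e. Define $f=\liminf_ig_i$ everywhere. Dominated convergence and Fatou's lemma give

$$\theta^n_\omega f(\omega,\cdot)=\lim_i\theta^n_\omega g_i(\omega,\cdot),\qquad\theta^n_{\omega'}f(\omega,\cdot)\le\liminf_i\theta^n_{\omega'}g_i(\omega,\cdot).$$

Since $g_i$ satisfies (7) on $R_j$ for $i\ge j$, the function $f$ satisfies (7) on the union.

*Step 2: reduction to a compact set.* Suppose that $R$ is not separated. Write $R=\{(\varphi(z),\psi(z)):z\in\mathcal N\}$ with $\varphi,\psi$ continuous. For $u,v\in\mathbb N^k$, put

$$R_{u,v}=\{(\varphi(z),\psi(z)):\ z(i)\le u(i)\text{ for }i<k,\ \ \varphi(z)|k=v\}.$$

Suppose that $R_{u,v}$ is not separated, and split it according to the value $i$ of $\omega(k)$. One of the pieces is not separated, because functions for the pieces could be glued along this Borel partition of the first variable. That piece is the increasing union, over $j$, of the sets $R_{(u,j),(v,i)}$. By Step 1, one of these sets is not separated.

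Starting from $R_{\emptyset,\emptyset}=R$, we obtain $u,v\in\mathcal N$ such that no $R_{u|k,v|k}$ is separated.

*Step 3: the compact case.* The set $Z=\{z:z(i)\le u(i)\text{ for all }i,\ \varphi(z)=v\}$ is compact. We claim that some continuous $g:K^n\to[0,1]$ satisfies

$$(\theta^n_v-\theta^n_{\psi(z)})g>\delta\quad\text{for all }z\in Z.\tag{8}$$

This is trivial if $Z$ is empty. Otherwise, the mixtures of the measures $\theta^n_{\psi(z)}$, $z\in Z$, form a weakly compact convex set $M$. Total variation is weakly lower semicontinuous and $\psi(Z)\subset R_v$, so $\min_{\mu\in M}\|\theta^n_v-\mu\|>\delta$. The minimax theorem for a separately continuous, separately affine function on two convex sets, one of them compact (Sion, 1958), gives

$$\sup_g\min_{\mu\in M}(\theta^n_v-\mu)g=\min_{\mu\in M}\|\theta^n_v-\mu\|.$$

This proves (8).

The function $f(\omega,\cdot)=g$ does not separate $R_{u|k,v|k}$. So there are points $z_k$ with $z_k(i)\le u(i)$ for $i<k$, with $\varphi(z_k)|k=v|k$, and with $(\theta^n_{\varphi(z_k)}-\theta^n_{\psi(z_k)})g<\delta$. A diagonal subsequence converges to a point of $Z$. By continuity, that point violates (8). ■

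Fix $\varepsilon>0$, and say that $\omega,\omega'$ are *far* if $\|\theta_\omega-\theta_{\omega'}\|>\varepsilon$. Call $E\subset\mathcal N$ *testable* if there are $n\ge1$, $\delta>0$ and a Borel $f:\mathcal N\times K^n\to[0,1]$ such that (7) holds for all far pairs in $E\times E$.

Given a random element $\vartheta$ of $\Theta$, let $\xi_0,\xi_1,\dots$ be conditionally i.i.d. with distribution $\vartheta$. The *predictive distribution* $\bar\theta_t=\bar\theta_t(\xi_{<t})$ is a Borel version of the conditional distribution of $\xi_t$ given $\xi_{<t}$.

**Proposition 3.6** *For each $\varepsilon>0$, at least one of the following holds.*

*(I) $\mathcal N$ is a countable union of testable Borel sets.*

*(II) There is a random element $\vartheta$ of $\Theta$ with $\liminf_tE\|\vartheta-\bar\theta_t\|\ge\varepsilon/2$.*

**Proof.** Call a set *small* if countably many testable Borel sets cover it. We remove testable parts by a transfinite derivation, a standard device of descriptive set theory. If this never exhausts $\mathcal N$, we construct $\vartheta$.

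*Step 1: a testable analytic set $E$ is small.* Fix $n,\delta,f$ for $E$. The set $G$ of pairs that either satisfy (7) or are not far is Borel, and it contains $E\times E$.

The co-analytic set $\{\omega:\{\omega\}\times E\subset G\}$ contains $E$. By (D2), it contains a Borel set $E_1\supset E$. Likewise, $\{\omega':E_1\times\{\omega'\}\subset G\}$ contains a Borel set $E_2\supset E$. Then $E_1\cap E_2$ is a testable Borel superset of $E$.

*Step 2: the derivation.* Let $E$ be analytic and $\omega\in E$. An *$n$-imitation of $\omega$ in $E$* is a measure $\gamma\in\mathbb P(\mathcal N)$ that is concentrated on

$$\{\omega'\in E:\ \omega'|n=\omega|n,\ \ \omega'\text{ is far from }\omega\}$$

and satisfies

$$\Big\|\theta^n_\omega-\int\theta^n_{\omega'}\,\gamma(d\omega')\Big\|\le2^{-n}.$$

By (D1), the set of such pairs $(\omega,\gamma)$ is analytic. So is its projection $E[n]$, the set of points of $E$ that have an $n$-imitation in $E$. Put $E'=\bigcap_{n\ge1}E[n]$.

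If $E'$ is empty, then $E$ is small. Indeed, (D2) gives Borel sets $B_n\supset E[n]$ with empty intersection. Thus $E$ is the union of the countably many analytic sets

$$D=\{\omega\in E\setminus B_n:\omega|n=v\},\qquad n\ge1,\ v\in\mathbb N^n.$$

No point of $D$ has an $n$-imitation in $E$. Hence Lemma 3.5 applies to the set of far pairs in $D\times D$, with $\delta=2^{-n}$. So $D$ is testable, and it is small by Step 1.

*Step 3: iteration.* Define $E^{(0)}=E$ and $E^{(\sigma+1)}=(E^{(\sigma)})'$, and take intersections at limit ordinals. For countable $\sigma$, the set $E^{(\sigma)}$ is analytic, is contained in $E$, and increases with $E$. In particular,

$$(E\setminus B)^{(\sigma)}=\emptyset\quad\text{for every Borel set }B\supset E^{(\sigma)}.\tag{9}$$

We show by induction on countable $\sigma$ that every analytic $E$ with $E^{(\sigma)}=\emptyset$ is small. The case $\sigma=0$ is trivial.

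If $E^{(\sigma+1)}=\emptyset$, Step 2 places $E^{(\sigma)}$ inside a small Borel set $B$. By (9) and induction, $E\setminus B$ is small, and hence so is $E$.

If $\sigma$ is a limit and $E^{(\sigma)}=\emptyset$, (D2) gives Borel sets $B_\tau\supset E^{(\tau)}$, $\tau<\sigma$, with empty intersection. The sets $E\setminus B_\tau$ cover $E$, and each is small by (9) and induction.

Assume from now on that (I) fails. Then $\mathcal N^{(\sigma)}\ne\emptyset$ for every countable $\sigma$.

*Step 4: an infinite chain of imitations.* Let $\mathcal L_n$ be the set of joint distributions of random points $\omega_0,\dots,\omega_n\in\mathcal N$ with the following two properties for $1\le k\le n$, where $\vartheta_k=\theta_{\omega_k}$.

- Almost surely, $\omega_k|k=\omega_{k-1}|k$ and $\|\vartheta_k-\vartheta_{k-1}\|>\varepsilon$.
- For every Borel $g:\mathcal N^k\times K^k\to[0,1]$,

$$\big|E\,(\vartheta_k^k-\vartheta_{k-1}^k)\,g(\omega_0,\dots,\omega_{k-1},\cdot)\big|\le2^{-k}.\tag{10}$$

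Condition (10) bounds the total variation distance between two measures that are Borel functions of the joint distribution. Hence $\mathcal L_n$ is Borel in $\mathbb P(\mathcal N^{n+1})$. Write $\Lambda'\prec\Lambda$ if, for some $n$, $\Lambda'\in\mathcal L_{n+1}$ and its marginal on the first $n+1$ coordinates is $\Lambda$. This is a Borel relation on $\bigsqcup_n\mathcal L_n$.

Suppose that it has no infinite descending chain. We claim that, for all $n$ and all countable $\sigma$, a distribution $\Lambda\in\mathcal L_n$ under which $\omega_n\in\mathcal N^{(\sigma)}$ a.s. has rank at least $\sigma$. We use induction on $\sigma$. The zero and limit cases are immediate.

Let $\omega_n\in\mathcal N^{(\sigma+1)}$ a.s. By (D3), choose in a u.m. way an $(n+1)$-imitation $\gamma_\omega$ in $\mathcal N^{(\sigma)}$ of each $\omega\in\mathcal N^{(\sigma+1)}$. Given $\omega_0,\dots,\omega_n$, draw $\omega_{n+1}$ from $\gamma_{\omega_n}$. The resulting distribution $\Lambda'$ satisfies $\Lambda'\prec\Lambda$, and $\omega_{n+1}\in\mathcal N^{(\sigma)}$ a.s. So $\Lambda'$ has rank at least $\sigma$, and $\Lambda$ has rank at least $\sigma+1$. This proves the claim.

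Point masses in $\mathcal L_0$ then have ranks that exceed any given countable ordinal, contrary to (D4). Hence an infinite descending chain exists. Kolmogorov's extension theorem gives a random sequence $(\omega_k)_{k\ge0}$ with both properties for every $k\ge1$.

*Step 5: the limit cannot be predicted.* By the first property, $\omega_k$ converges a.s. to some $\omega_\infty\in\mathcal N$. Put $\vartheta=\theta_{\omega_\infty}\in\Theta$, so that $\vartheta_k\to\vartheta$ weakly. Let $m\le k+1$, and let $g:\mathcal N^{k+1}\times K^m\to[0,1]$ be continuous. Summing (10) over the indices larger than $k$ gives

$$\big|E\,(\vartheta^m-\vartheta^m_k)\,g(\omega_0,\dots,\omega_k,\cdot)\big|\le2^{-k}.\tag{11}$$

Continuous functions determine total variation, so (11) holds for Borel $g$ as well.

Given the whole sequence $(\omega_k)$, draw $\xi_0,\xi_1,\dots$ independently from $\vartheta$. Fix $t$ and $k\in\{t,t+1\}$, and put $B=B(\vartheta_k,\bar\theta_t)$. Both $1_B(\xi_t)$ and $\vartheta_k(B)$ are Borel functions of $(\omega_0,\dots,\omega_k,\xi_0,\dots,\xi_t)$. They would have equal means if the observations were drawn from $\vartheta_k$. Applying (11) to each of them, with $m=t+1$, gives

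$$|E\vartheta(B)-E\vartheta_k(B)|\le2^{1-k}.$$

By (5),

$$E\|\vartheta_k-\bar\theta_t\|=E(\vartheta_k-\bar\theta_t)(B)\le E\|\vartheta-\bar\theta_t\|+2^{1-k}.$$

Add these inequalities for $k=t$ and $k=t+1$. Since $\|\vartheta_{t+1}-\vartheta_t\|>\varepsilon$, we get

$$\varepsilon\le2E\|\vartheta-\bar\theta_t\|+3\cdot2^{-t}.$$

This is (II). ■

### 3.4 Proof of Theorem 3.2

We first show how to pose a sequence of statistical decision problems to the recorder.

**Lemma 3.7** *Fix $n\ge1$ and Borel functions $\ell_t:S^t\times[0,1]\times S^n\to[-1,1]$, $t\ge0$. Put $L^\theta_t(y,a)=\theta^n\ell_t(y,a,\cdot)$. There is a Borel cost $c:X\to[0,1]$ for the recorder such that, for every $\theta$ and every word $x$ of length $t$ with disturbance part $y\in S^t$,*

$$\Phi_\theta(x,a)=\frac{\alpha^n}2\Big[L^\theta_t(y,a)-\inf_{a'}L^\theta_t(y,a')\Big].\tag{12}$$

**Proof.** Let $c=0$ on words shorter than $n$, and put

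$$c(a_0,s_0,\dots,a_{t+n-1},s_{t+n-1})=\tfrac12\big[1+\ell_t(s_{<t},a_t,s_t,\dots,s_{t+n-1})\big].$$

The action $a_j$ enters only the cost at stage $j+n$, and no other action enters that cost. Given the history and $a_j$, the mean of this cost is $\frac12[1+L^\theta_j(\xi_{<j},a_j)]$. The actions can therefore be optimized separately, using u.m. near-minimizers from (D3). It follows that $q_\theta(x,a)$ equals $\frac12\alpha^nL^\theta_t(y,a)$ plus a term that does not depend on $a$. Subtracting the infimum over $a$ gives (12). ■

Start the recorder from the empty word. Under any policy, the conditional distribution $\kappa_t(da|\xi_{<t})$ of $a_t$ is a u.m. kernel, obtained by composing $\pi_0,\dots,\pi_t$. It does not depend on $\theta$.

**Proof that b) implies d).** Fix $\varepsilon>0$.

*Alternative (II) is impossible.* Let $\vartheta$ be any random element of $\Theta$, with predictive distributions $\bar\theta_t$. Choose a Borel surjection $a\mapsto\nu_a$ from $[0,1]$ onto $\mathbb P(S)$. Apply Lemma 3.7 with $n=1$ and

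$$\ell_t(y,a,s)=\bar\theta_t(y)(B)-1_B(s),\qquad B=B(\nu_a,\bar\theta_t(y)).$$

By (5), $\inf_aL^\theta_t(y,a)=-\|\theta-\bar\theta_t(y)\|$, the infimum being attained when $\nu_a=\theta$.

Now run any policy with $\theta=\vartheta$. Given $\xi_{<t}$ and $a_t$, the disturbance $\xi_t$ has distribution $\bar\theta_t$, so $E\ell_t(\xi_{<t},a_t,\xi_t)=0$. By (12),

$$E\,\Phi_\vartheta(x_t,a_t)=\frac\alpha2E\|\vartheta-\bar\theta_t\|.\tag{13}$$

For the policy supplied by b), the left side tends to zero, by Proposition 2.3 c) and dominated convergence. This excludes (II).

*Alternative (I) yields guesses.* By Proposition 3.6, countably many nonempty testable Borel sets cover $\mathcal N$. Let $D$ be one of them, with data $n,\delta,f$. Choose a Borel surjection $w:[0,1]\to D$, and apply Lemma 3.7 with

$$\ell_t(y,a,s)=\theta^n_{w(a)}f(w(a),\cdot)-f(w(a),s),\qquad s\in S^n.$$

An action thus names a distribution, and the next $n$ disturbances put it to the test.

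Let $\theta=\theta_\omega$ with $\omega\in D$. If $w(a)=\omega$, then $L^\theta_t(y,a)=0$. If $w(a)$ is far from $\omega$, then $L^\theta_t(y,a)\ge\delta$ by (7). Under the policy supplied by b) for this cost, (12) gives

$$P_\theta\{\|\theta_{w(a_t)}-\theta\|>\varepsilon\}\le\frac2{\alpha^n\delta}E_\theta\Phi_\theta(x_t,a_t)\to0 .$$

Define guesses by $h_t(y)=\int\theta_{w(a)}\,\kappa_t(da|y)$. By convexity, $\limsup_tE_\theta\|h_t-\theta\|\le\varepsilon$. Hence some $h_t$ is within $2\varepsilon$ of $\theta$ with positive probability.

Collect these guesses over all $t$, all sets $D$ of the cover, and $\varepsilon=1,\frac12,\frac13,\dots$. This countable collection shows that $\Theta$ is guessable. Lemma 3.3 gives d).

**The remaining implications.** Lemma 3.4 shows that d) implies a), and it proves the assertion about (4). Condition a) implies b), since a cost with values in $[0,1]$ satisfies Assumption 2.2 with $W=1$, $\beta=0$, $b=1$.

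Dominated convergence shows that d) implies c). Assume c), and take $\rho_t=\hat\theta_t$. For each $\theta\in\Theta$, a subsequence of $\hat\theta_t$ converges a.s. to $\theta$ in total variation. On that event, a set that is null for all $\hat\theta_t$ is null for $\theta$. This is e). Finally, e) implies d) by Lemma 3.3. ■

### 3.5 Consequences and examples

**Corollary 3.8** *a) If countably many analytic families each have the property in Theorem 3.2 a), then so does their union.*

*b) An analytic family of mutually singular distributions has that property if and only if there is an estimator such that, for each $\theta\in\Theta$, a.s. $\hat\theta_t=\theta$ for all large $t$.*

**Proof.** A countable union of guessable families is guessable, which gives a). For b), use Theorem 3.2 d) and c), noting that distinct members of $\Theta$ are at distance one. ■

**Example 3.9 (Densities on unknown affine subspaces).** Let $S=\mathbb R^k$. Consider countable mixtures $\theta=\sum_iw_i\theta_i$ with $w_i>0$, where $\theta_i$ has a density with respect to Lebesgue measure on an affine subspace $L_i$. The subspaces are unknown and may have any dimensions from $0$ to $k$. This includes all discrete and all absolutely continuous distributions.

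For a nonempty $I\subset\{0,\dots,t-1\}$, take the distribution of

$$\xi_{\min I}+\sum_{j\in I}Z_j(\xi_j-\xi_{\min I}),$$

with the observations held fixed and the $Z_j$ independent standard normal. It is equivalent to Lebesgue measure on the affine hull of $\{\xi_j:j\in I\}$. Let $\rho_t$ be the average of these distributions over $I$, and let $\rho_0$ be arbitrary.

Almost surely, each component is sampled infinitely often, and $\dim L_i+1$ observations from $\theta_i$ have affine hull $L_i$. Thus (3) holds. Every analytic family of such mixtures therefore admits asymptotically discount optimal policies in all stable models.

**Example 3.10 (One unknown location parameter).** Let $\zeta=\sum_{j\ge1}b_j4^{-j}$, with independent fair bits $b_j$. Let $\Theta$ consist of the distributions $\theta_u$ of $u+\zeta$, for $0\le u\le1/3$. This family is compact, and the sample mean estimates $u$ at rate $t^{-1/2}$.

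Take $u=\sum_ju_j4^{-j}$, with independent fair bits $u_j$. An observation then has base-4 digits $u_j+b_j\in\{0,1,2\}$. Almost surely there is a first position $J$ at which all of the first $t$ observations have digit $1$. Given these observations, $u_J$ is still a fair bit. But $\theta_u$ gives probability $u_J/2$ to the event that digit $J$ equals $2$. Hence every estimator satisfies $E\|\hat\theta_t-\theta_u\|\ge1/4$ for all $t$.

By dominated convergence, condition c) fails. So for some bounded Borel cost, no policy for the recorder is asymptotically discount optimal on this family.

## 4. Concluding remarks

The density assumption in adaptive control combines two things: that a dominating measure exists, and that it is known beforehand. Theorem 3.2 shows how far it can be relaxed. For an analytic family, and for all stable models at once, it is necessary and sufficient that the observations supply a dominating measure. In this sense the principle of estimation and control is complete. If any method succeeds in every stable model, even a different method for each, then one estimator combined with the rule (4) succeeds in all of them.

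The theorem concerns the whole class of stable models. A particular model can admit adaptive control on a much larger family, as the results under equicontinuity show. Our proof of necessity uses a disturbance that enters the dynamics, a continuum of actions and a merely Borel cost. We do not claim necessity for subclasses that exclude any of these features. The convergence obtained is pointwise in $\theta$, and no uniform rate is asserted.
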